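# Verifying Coherent Thermal States of Worst-Case Spin Glasses Is Lattice-Hard Beyond the Uniqueness Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum computers can prepare states that encode classical models, and one would like to check such a state against the model's formula for its amplitudes. Efficient checks are known for sparse states and for anticoncentrated states, but coherent thermal states of spin glasses are neither. I show that no general efficient check exists, assuming that the short integer solution (SIS) lattice problem with polynomial modulus is hard for quantum computers. For worst-case Ising models of maximum degree $\Delta\ge3$, verification is hard at every fixed inverse temperature with $(\Delta-1)\tanh\beta>1$. Known tools make it easy when $(\Delta-1)\tanh\beta<1$. Hardness also holds on two stacked square lattices at every temperature below Onsager's. The verifier may be a universal quantum computer holding any polynomial number of copies, the couplings, Gibbs samples, and the partition function to any inverse-polynomial precision. The hard states are themselves efficiently preparable. Assuming in addition subexponentially secure obfuscation and injective pseudorandom generators, verification is hard even for states that come with an exact classical sampler and exactly normalized amplitudes.

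## I. Introduction

Many quantum states of interest are defined by a short formula for their amplitudes. A basic example is the coherent thermal state of a classical spin system, whose amplitudes are the square roots of the Boltzmann probabilities. A processor that claims to prepare such a state $\tau$ may in fact deliver a different state $\mu$. Since the formula specifies $\tau$ completely, it is natural to expect that copies of $\mu$ can be checked against it in reasonable time.

For several classes of targets this is so. Direct fidelity estimation handles states concentrated in the Pauli basis [1]. Bennink's EVAQS algorithm estimates $F(\mu,\tau)=|\langle\mu|\tau\rangle|^2$ from a few amplitudes when $\tau$ is anticoncentrated, or when a good importance-sampling state is available [2]. Huang, Preskill and Soleimanifar certify $\tau$ when an associated Markov chain mixes rapidly [3]. Classical shadows [4] and the single-qubit test of Gupta, He and O'Donnell [5] need few copies for every pure target, but they use overlaps or marginals that an amplitude formula does not supply. Bennink pointed to the targets left over, which are neither sparse nor anticoncentrated. He named spin-glass thermal states at moderate temperature as the example and called for new methods to verify them.

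Here I show that, under a standard cryptographic assumption, no efficient method covers these states. On graphs of bounded degree I also locate the temperature at which efficient verification ends.

The previous negative evidence concerns other settings. Lower bounds for approximate counting from quantum samples [6] show that a subset state is hard to tell from a state on half of the subset when membership is a black box. They do not apply to a verifier that can read the Hamiltonian. Cavalar et al. relate cryptography to the testing of distributions and mixed states specified by a generator [7], but a pure state specified by a preparation circuit is verified simply by reversing the circuit. Hardness of counting does not settle the question either, because our verifier is told the partition function. The closest result I know is classical: Risteski and Vuong embed signatures in Ising models to show that producing new samples can be hard even given the parameters and old samples [8]. A verifier, however, only has to output one bit.

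The underlying idea is that this one bit is enough to forge a signature. Take $\tau$ to be a superposition of all messages with their lattice signatures. A measurement that senses the relative phases of different messages must move amplitude between them. The reduction can sign every message outside a small hidden set, so it can make as many nearly perfect copies as the verifier requests. It runs the verifier forward and backward on these copies and measures them. I show that a signature in the hidden set then appears with inverse-polynomial probability. A second step transfers the hardness to a spin glass at fixed temperature while preserving coherence.

Several ingredients are borrowed. The link between detecting a phase and mapping between branches is due to Aaronson, Atia and Susskind [9], and the hidden set follows the blind unforgeability of Alagic et al. [10]. I use standard lattice trapdoors and key-homomorphic evaluation [11], Regev's Fourier correspondence [12], gadgets of the kind introduced by Sly [13, 14], and punctured programs [15]. The new elements are the reduction from an arbitrary many-copy verifier, which rests on Eq. (8), and the coherent thermal embedding.

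## II. Results

### A. The Assumption

Call $q$ *admissible* for dimension $n$ if it is a power of $2^{16}$ with $n^{160}\le q\le 2^n$. Put $w=n\log_2q$. The problem $\mathrm{SIS}(n,q)$ asks, for a uniformly random $B\in\mathbb Z_q^{n\times 2w}$, for an integer vector $z$ with

$$Bz=0 \pmod q,\qquad 0<\|z\|_\infty\le q^{3/4}.$$

**SIS assumption.** For every polynomially bounded admissible $q$, no polynomial-time quantum algorithm solves $\mathrm{SIS}(n,q)$ with inverse-polynomial probability.

By the reduction of Micciancio and Regev [16], this holds unless quantum computers can efficiently approximate the shortest independent vectors problem to some polynomial factor on every lattice.

### B. Thermal States

For $N$ spins with couplings $J_{ij}$ and no external field, let

$$\pi(\sigma)=\frac1Z\exp\Big(\beta\sum_{i<j}J_{ij}\sigma_i\sigma_j\Big),\qquad |\tau\rangle=\sum_\sigma\sqrt{\pi(\sigma)}\,|\sigma\rangle .$$

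A *verifier* with running time $T$ is a quantum algorithm that receives the couplings, an estimate of $Z$ with relative error at most $1/T$, samples from $\pi$, and copies of a pure state $\mu$. It may measure the copies jointly. With probability at least $2/3$ it must accept if $\mu=\tau$ and reject if $F(\mu,\tau)\le0.01$. This task is easier than fidelity estimation, so the lower bounds apply to that problem too.

**Theorem 1.** *Fix a rational $\beta>0$. Under the SIS assumption there is no polynomial-time verifier for either of the following classes:*

*(a) couplings $\pm1$ on graphs of maximum degree $\Delta\ge3$, if $(\Delta-1)\tanh\beta>1$;*

*(b) nearest-neighbor couplings in $[-1,1]$ on two stacked square lattices, if $\sinh2\beta>1$.*

*This remains true under the promise that $\mu$ and $\tau$ have the same computational-basis distribution, and that both have preparation circuits of size $N^c$ and error $2^{-N^{1/c}}$. The constant $c$ does not depend on the verifier, which is not given these circuits.*

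Known tools give the complementary statement (Appendix B). The fidelity can be estimated to precision $\epsilon$ in time $\mathrm{poly}(N,1/\epsilon)$ if $|J_{ij}|\le1$ and $(\Delta-1)\tanh\beta<1$. It can also be estimated on a single planar layer at any fixed temperature. Thus the threshold in (a) and the number of layers in (b) are both optimal.

### C. States with Closed-Form Amplitudes

Theorem 1 comes from a simpler family. A random public key $K$, constructed in Section III A, assigns to each message $m\in\{0,1\}^n$ an efficiently computable matrix $A_m\in\mathbb Z_q^{n\times D}$, where $D=3w$. With $M=q^{7/8}$ and $\omega=e^{2\pi i/q}$, the state $\tau_K$ has the exactly normalized amplitudes

$$\langle m,x|\tau_K\rangle=\Big(\frac q2\Big)^{n/2}\mathbf 1[A_mx=0]\prod_{i=1}^D\frac1{\sqrt{qM}}\sum_{e=0}^{M-1}\omega^{ex_i},\qquad x\in\mathbb Z_q^D. \tag{1}$$

Whoever generated $K$ can prepare $\tau_K$ in polynomial time. For $\theta:\{0,1\}^n\to[-\pi,\pi]$, let $\tau_K^\theta$ be the state with these amplitudes multiplied by $e^{i\theta(m)}$.

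**Theorem 2.** *Let $n$ be large, $q$ admissible and $T\le q^{1/40}$. Let $\theta$ be computed by a circuit of size at most $T$. Suppose a quantum circuit of size at most $T$ receives $K$ and $T$ copies of a state, and its acceptance probabilities on $\tau_K$ and $\tau_K^\theta$, averaged over $K$, differ by at least $1/T$. Given these circuits, one can solve $\mathrm{SIS}(n,q)$ in quantum time $\mathrm{poly}(n,T)$ with probability $\Omega(T^{-8})$.*

For $\theta(m)=\pi m_1$ the error is a single Pauli operator $\mathsf Z_1$ at a known position, and $\mathsf Z_1\tau_K$ is orthogonal to $\tau_K$. The length of $K$ is bounded by one polynomial in $n$ for all admissible $q$. Hence, under the SIS assumption, every polynomial-time test misses this error once $q$ is a sufficiently large polynomial.

The outcome distribution cannot be checked either. Under the same assumption, an efficient test that accepts the states $\tau_K$ also accepts some states supported on only polynomially many of the $2^n$ messages (Section III B).

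### D. Classically Simulable States

One might hope that a classical sampler for the target would help. States with both a sampler and computable amplitudes are called *computationally tractable*, and the overlap of two of them can be estimated classically [17]. For a set $S$, write $|S\rangle$ for the uniform superposition over $S$.

**Theorem 3.** *Make the SIS assumption. Assume also an indistinguishability obfuscator and an injective length-doubling pseudorandom generator, each with distinguishing advantage at most $2^{-\lambda^{c}}$ against polynomial-size quantum circuits, for some $c>0$ at security parameter $\lambda$.*

*Then no polynomial-time quantum algorithm solves the following problem on all inputs. It is given classical circuits for a bijection $\{0,1\}^r\to S$ and for membership in $S$, where the first bit is balanced on $S$. It must distinguish copies of $|S\rangle$ from copies of $\mathsf Z_1|S\rangle$ with success probability $2/3$.*

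## III. Methods

Throughout, $n$ is large. Arithmetic and gates are implemented with exponentially small errors, which I omit.

### A. Construction of the Lattice States

Put $\Lambda=3n^2w^2$. Since $w\le n^2$ and $q\ge n^{160}$,

$$4D\Lambda\le q^{1/16}. \tag{2}$$

#### 1. Keys

Let $G=I_n\otimes(1,2,\dots,q/2)$, and let $G^{-1}(C)$ be the matrix of binary digits satisfying $GG^{-1}(C)=C$. Say that $C$ *encodes* a bit $a$ with noise $R$ if $C=BR+aG$. Write $|R|$ for the largest absolute entry of $R$. If $C$ and $C'$ encode $a$ and $a'$, substitution gives three rules:

- $G-C$ encodes $1-a$ with noise $-R$.
- $CG^{-1}(C')$ encodes $aa'$ with noise $RG^{-1}(C')+aR'$, of size at most $w|R|+|R'|$.
- $C+C'-2CG^{-1}(C')$ encodes $a\oplus a'$ with noise of size at most $(2w+1)|R|+|R'|$.

A key hides a string $h=(H,c)\in\mathbb F_2^{n\times n}\times\mathbb F_2^n$. It consists of a uniform $B$ and an encoding of each bit of $h$, with independent uniform noise in $\{0,1\}^{2w\times w}$.

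The map $r\mapsto Br$ is a universal hash on binary vectors, because a nonzero difference has an entry $\pm1$. By the leftover hash lemma, for every $h$ the key is within statistical distance $(n^2+n)w2^{-w/2}\le2^{-n}$ of uniform.

From $K$ and $m$, anyone can compute an encoding $C_m$ of the bit $\mathbf 1[Hm\ne c]$. First compute the $n$ parities in $Hm\oplus c$, then their disjunction, always keeping the running result in the role of $C'$. Each parity has noise at most $3nw$, so the final noise $R_m$ satisfies $|R_m|\le\Lambda$. Define

$$A_m=[\,B\mid C_m\,].$$

Call $\mathcal B=\{m:Hm=c\}$ the *hidden set*. If $m\in\mathcal B$, then $A_m=[B\mid BR_m]$. If $m\notin\mathcal B$, the key's creator knows a trapdoor

$$\mathsf T_m=\begin{pmatrix}-R_m\\ I\end{pmatrix},\qquad A_m\mathsf T_m=G,\qquad|\mathsf T_m|\le\Lambda .$$

The keys of Theorem 2 are the *honest* ones, generated with $H=0$ and a fixed $c\neq0$, so that $\mathcal B$ is empty. A key is *valid* if it lies in the support of the honest distribution. For a valid key, a trapdoor exists for every $m$.

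#### 2. States

Fix a valid key. If $s\in\mathbb Z_q^n$ is nonzero, some entry of $G^\top s=\mathsf T_m^\top A_m^\top s$ equals $q/2$. With residues taken in $(-q/2,q/2]$, Eq. (2) gives

$$\|A_m^\top s\|_\infty\ge\frac q{2D\Lambda}\ge8D\Lambda M. \tag{3}$$

Therefore the terms of

$$|\chi_m\rangle=(q^nM^D)^{-1/2}\sum_{s\in\mathbb Z_q^n}\ \sum_{e\in\{0,\dots,M-1\}^D}|A_m^\top s+e\rangle$$

are distinct, and $\chi_m$ is normalized. Let $\phi_m$ be its Fourier transform over $\mathbb Z_q^D$. Summing over $s$ shows that the state (1) is

$$|\tau_K\rangle=2^{-n/2}\sum_m|m\rangle|\phi_m\rangle .$$

Any trapdoor for $m$ suffices to prepare $\phi_m$. Indeed, $\mathsf T_m^\top(A_m^\top s+e)$ differs from $G^\top s$ by less than $q/4$ in each entry. This determines the bits of $s$ one at a time, and then $e$. Both can therefore be erased after $A_m^\top s+e$ is computed in superposition.

For a message in the hidden set, a sample from $\phi_m$ solves SIS.

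**Lemma 1.** *Let $K$ be valid, and suppose $A_m=[B\mid BR]$ with $|R|\le\Lambda$. Measure $\phi_m$ to obtain $x=(x',x'')$, split in the same way as $A_m$. Then $z=x'+Rx''$ solves SIS except with probability at most $q^{-1/4}$.*

*Proof.* We have $Bz=A_mx=0$. For an integer vector $v$, the mean of $\omega^{v\cdot x}$ is the overlap of $\chi_m$ with its translate by $v$. If $\|v\|_\infty\le D\Lambda M$, then by (3) terms with different $s$ do not overlap. Hence

$$\mathbb E\,\omega^{v\cdot x}=\prod_i(1-|v_i|/M)_+ . \tag{4}$$

Take $v$ to be a coordinate vector and use $1-\cos2\pi a\ge8a^2$ for $|a|\le1/2$. This gives $\mathbb E\,x_i^2\le q^2/(8M)$. Since $\|z\|_\infty^2\le D\Lambda^2\|x\|_2^2$, Markov's inequality and (2) give

$$\Pr[\|z\|_\infty>q^{3/4}]\le\frac{(D\Lambda)^2q^{9/8}}{8q^{3/2}}\le\frac{q^{-1/4}}{128}.$$

To exclude $z=0$, consider $\prod_{i=1}^{2w}\frac12\big(1+\cos(2\pi Mz_i/q)\big)$. It is nonnegative and equals 1 at $z=0$. Its nonconstant Fourier terms have $v=M(a,R^\top a)$ with $0\ne a\in\{0,\pm1\}^{2w}$, and each has mean zero by (4). Hence $\Pr[z=0]\le2^{-2w}\le q^{-2}$. ∎

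### B. Proof of Theorem 2

#### 1. The SIS algorithm

Defer the measurements of the given circuit. Let $W$ be the Hermitian unitary that runs it, applies a minus sign on rejection, and runs it backward. Let $\hat n_m$ count how many of the $T$ copy registers hold the message $m$, so that $\sum_m\hat n_m=T$. For $\alpha\in[0,1]$ define

$$X=\sum_m\theta(m)\hat n_m,\qquad|\Psi_\alpha\rangle=e^{i\alpha X}|\tau_K\rangle^{\otimes T}|K\rangle|0\rangle .$$

Brackets $\langle\cdot\rangle$ denote expectation in $\Psi_\alpha$. The acceptance probability $a(\alpha)=(1+\langle W\rangle)/2$ satisfies

$$a'(\alpha)=\operatorname{Im}\langle XW\rangle. \tag{5}$$

By hypothesis, the average of (5) over honest keys and uniform $\alpha$ has modulus at least $1/T$.

Choose $j$ so that $p=2^{-j}$ lies between $T^{-5}/2000$ and $T^{-5}/1000$. Then $p\ge2^{-n}$ and $pT\le1/2$. Draw $h$ by choosing the first $j$ rows of $(H,c)$ uniformly and setting the others to zero. The events $m\in\mathcal B$ then have probability $p$ and are pairwise independent. Put

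$$N_{\mathcal B}=\sum_{m\in\mathcal B}\hat n_m,\qquad X_{\mathcal B}=\sum_{m\in\mathcal B}\theta(m)\hat n_m,\qquad P_{\mathcal B}=\mathbf 1[N_{\mathcal B}=0].$$

On input $B$, the algorithm proceeds as follows.

1. Draw $h$ and $\alpha$, and build a key $K$ from $B$ that hides $h$.
2. Put $T$ message registers in uniform superposition. Measure whether any holds a message in $\mathcal B$, and abort if so.
3. Use the trapdoors to attach the states $\phi_m$, and apply the phases. The unnormalized state is now $P_{\mathcal B}\Psi_\alpha$.
4. Apply $W$ and measure all $T$ registers.
5. For each outcome $(m,x)$ with $m\in\mathcal B$, test whether $x'+R_mx''$ solves SIS.

#### 2. Amplitude flows into the hidden set

For the moment, fix a valid key and let $h$ be independent of it. The messages in $\Psi_\alpha$ are independent and uniform, so

$$\mathbb E_h\langle N_{\mathcal B}(N_{\mathcal B}-1)\rangle\le T^2(p^2+p2^{-n})\le2(pT)^2, \tag{6}$$

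$$\mathbb E_h\|X_{\mathcal B}\Psi_\alpha\|^2\le\pi^2\,\mathbb E_h\langle N_{\mathcal B}^2\rangle\le2\pi^2pT. \tag{7}$$

We have $\mathbb E_h\langle X_{\mathcal B}W\rangle=p\langle XW\rangle$. Pairwise independence gives

$$\mathbb E_h\langle X_{\mathcal B}WN_{\mathcal B}\rangle=p^2T\langle XW\rangle+(p-p^2)\sum_m\theta(m)\langle\hat n_mW\hat n_m\rangle .$$

The last sum is real, because $W$ is Hermitian. Taking imaginary parts therefore yields the exact identity

$$\mathbb E_h\operatorname{Im}\langle X_{\mathcal B}W(1-N_{\mathcal B})\rangle=p(1-pT)\,a'(\alpha). \tag{8}$$

Now $P_{\mathcal B}=1-N_{\mathcal B}+(N_{\mathcal B}-1)_+$, and $(N_{\mathcal B}-1)_+^2\le N_{\mathcal B}(N_{\mathcal B}-1)$. By Cauchy–Schwarz, (6) and (7), replacing $1-N_{\mathcal B}$ with $P_{\mathcal B}$ changes (8) by at most

$$2\pi(pT)^{3/2}\le0.2\,p/T .$$

Averaging over honest keys and $\alpha$, we obtain

$$\big|\mathbb E\operatorname{Im}\langle X_{\mathcal B}WP_{\mathcal B}\rangle\big|\ge0.3\,p/T .$$

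In the algorithm, the pair $(K,h)$ is within distance $2^{1-n}$ of an honest key with an independent $h$. Count the quantities above as zero on invalid keys. They depend only on $(K,h,\alpha)$ and are $O(T^2)$, while $2^{-n}\le T^{-40}$. Hence, under the algorithm's distribution,

$$\mathbb E\,|\langle X_{\mathcal B}WP_{\mathcal B}\rangle|\ge\frac p{4T},\qquad\mathbb E\,\|X_{\mathcal B}\Psi_\alpha\|^2\le3\pi^2pT. \tag{9}$$

#### 3. The success probability

Let $Q$ project onto the outcomes for which step 5 succeeds. The success probability obeys $p_{\rm SIS}\ge\mathbb E\|QWP_{\mathcal B}\Psi_\alpha\|^2$.

Expand $X_{\mathcal B}\Psi_\alpha$ according to the list of messages. In every nonzero term, some register is in a state $|m\rangle|\phi_m\rangle$ with $m\in\mathcal B$. Lemma 1 gives $\|(1-Q)X_{\mathcal B}\Psi_\alpha\|\le q^{-1/8}\|X_{\mathcal B}\Psi_\alpha\|$, and so

$$|\langle X_{\mathcal B}WP_{\mathcal B}\rangle|\le\|X_{\mathcal B}\Psi_\alpha\|\,\big(\|QWP_{\mathcal B}\Psi_\alpha\|+q^{-1/8}\big).$$

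Cauchy–Schwarz and (9) now give

$$\sqrt{p_{\rm SIS}}+q^{-1/8}\ge\frac{\sqrt p}{4\pi\sqrt3\,T^{3/2}}=\Omega(T^{-4}).$$

Since $T^{-4}\ge q^{-1/10}$, it follows that $p_{\rm SIS}=\Omega(T^{-8})$. ∎

#### 4. States on few messages

To justify the last claim of Section II C, choose $\theta(m)\in\{0,\pi\}$ uniformly and $2T$-wise independently. Such a function has a circuit of size $\mathrm{poly}(n,T)$. Compare $\tau_K^\theta$ with the equal superposition of $|m\rangle|\phi_m\rangle$ over a random set of $L$ messages, with random signs.

After projection onto distinct messages, the two averaged $T$-copy states are proportional. The projection fails with probability at most $T^2/L$, so they are within trace distance $O(T/\sqrt L)$. For polynomially large $L$, a test that accepts $\tau_K$ and rejects all the latter states would thus distinguish $\tau_K$ from $\tau_K^\theta$. By Theorem 2 it would solve SIS.

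### C. Proof of Theorem 1

#### 1. A logical spin system

Let $\tau_K$ have $\ell\ge2n$ qubits. Compute nonnegative integers $a(u)$ within 1 of $4^\ell|\langle u|\tau_K\rangle|^2$, and set

$$S=\{(u,i):0\le i<a(u)\}.$$

Membership in $S$ is efficiently decidable from $K$, and $|S|=4^\ell(1+O(2^{-\ell}))$. Remove the known phase of each amplitude (1) and append a uniform superposition over $i<a(u)$. This maps $\tau_K$ to $|S\rangle$ and $\mathsf Z_1\tau_K$ to $\mathsf Z_1|S\rangle$. The error is $O(2^{-\ell/2})$, because $\|\sqrt f-\sqrt g\|_2^2\le\|f-g\|_1$ for distributions $f,g$.

Take a circuit of AND gates and negations that decides $S$. Represent each input and gate value as $(1-y_0y_a)/2$, where $y_a$ is a spin and $y_0$ is a common reference spin. Let $y_1$ represent the first input.

For bits $u,u',u''$, the penalty $uu'-2(u+u')u''+3u''$ vanishes if $u''=uu'$ and is at least 1 otherwise. Add these penalties over all gates, and add one minus the output. Four times the total has the form $U_0-U(y)$, where $U_0$ is known and

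$$U(y)=\sum_{e=(a,a')}J_e\,y_ay_{a'},\qquad J_e=\pm1,$$

is a sum over the edges of a multigraph. Thus $U=U_0$ on exactly two opposite configurations for each element of $S$, and $U\le U_0-2$ elsewhere. Also $U_0\ge0$, since $U$ has mean zero.

We may take the multigraph to be bipartite. If it has $r$ edges, join each vertex to a new twin by $r+1$ positive edges, and move one end of each original edge to the corresponding twin. A disagreement between twins then costs more than all original edges can gain.

Let the resulting multigraph have $v$ vertices. Let $\rho\ge n$ bound its numbers of vertices and edges. We can take $\rho$ to be one fixed polynomial in $n$ for all admissible $q$.

#### 2. The physical spin system

Each logical spin is stored in the magnetization of a ferromagnetic block. Let $\mathcal Q$ be the following law on $t$ spins: draw a uniform sign $Y$, then draw the spins independently with mean $bY$.

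**Lemma 2.** *In either case of Theorem 1 there is an efficiently computable constant $b>0$ with the following property. For large $t$ one can generate in polynomial time a ferromagnet with unit couplings and $t$ marked spins, called terminals. With probability at least $3/4$, the Gibbs law $\mathcal P$ of the terminals satisfies*

$$\mathcal P(\mathcal A)\le2\mathcal Q(\mathcal A)+e^{-t}\quad\text{for every event }\mathcal A.$$

*In case (a) all degrees are at most $\Delta$, and terminals have degree at most $\Delta-1$. In case (b) the block is a rectangle whose terminals form a rectangular grid of any prescribed shape. The coherent thermal state of the block can be prepared with error $\epsilon$ in time $\mathrm{poly}(t,\log(1/\epsilon))$.*

Appendix A derives this from published results. Fix a block satisfying the bound, and use one copy for each logical spin.

Let $k=2\rho^9+1$. For each logical edge $e$, join $k$ unused terminals of one block to $k$ unused terminals of the other. Each link will contribute a factor proportional to $e^{\eta J_e\xi\xi'}$, where $\xi,\xi'$ are its end spins and $\eta=\Theta(\rho^{-7})$.

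In case (a), take $t=\rho k$. A link is a path of $d=O(\log\rho)$ edges with couplings $\pm1$ whose product is $J_e$. Summing over its interior gives the required factor, with $\tanh\eta=\tanh^d\beta$.

In case (b), lay the blocks on one side of the bipartition as horizontal strips in the lower layer. Lay the others as vertical strips in the upper layer. Choose their shape so that every horizontal strip crosses every vertical one in a square containing at least $\rho k$ aligned terminals. A link is an interlayer bond with coupling $J_e\rho^{-7}$. All remaining couplings are zero.

In both cases $N=\mathrm{poly}(\rho)$.

#### 3. The Gibbs distribution

Let $\nu$ be the product of the blocks' Gibbs measures. Let $V(\sigma)$ be the sum of $\eta J_e\xi\xi'$ over all links. The marginal of $\pi$ on the blocks is proportional to $\nu e^V$.

Define $y_a(\sigma)$ as the majority of $k$ fixed terminals of block $a$. By spin-flip symmetry, $y(\sigma)$ is exactly uniform under $\nu$. Put

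$$\Gamma=\eta kb^2=\Theta(\rho^2),\qquad\delta(\sigma)=V(\sigma)-\Gamma U(y(\sigma)),$$

and let $\mathcal G$ be the event that $U(y(\sigma))=U_0$ and $|\delta|\le1/\rho$. I claim that

$$\nu(|\delta|>1/\rho)\le e^{-\Omega(\rho^2)},\qquad\mathbb E_\nu\big[e^{V-\Gamma U_0};\,\mathcal G^c\big]\le e^{-\Omega(\rho^2)}. \tag{10}$$

By Lemma 2, the joint law of all terminals is at most $2^v\mathcal Q^{\otimes v}$ plus a measure of mass at most $v3^ve^{-t}$. Under $\mathcal Q^{\otimes v}$, Hoeffding's inequality gives $y(\sigma)=Y$ except with probability $ve^{-kb^2/2}$. Since $|V|\le\eta\rho k=O(\rho^3)$, these two exceptions contribute only $e^{-\Omega(\rho^9)}$ to (10).

Given $Y$, the quantity $\delta'=V-\Gamma U(Y)$ is a sum of at most $\rho k$ independent centered terms, each of range $2\eta$. It is subgaussian with variance parameter $\eta^2\rho k=O(\rho^{-4})$. Hence $\Pr[|\delta'|>1/\rho]=e^{-\Omega(\rho^2)}$ and $\mathbb E\,e^{2\delta'}=O(1)$. By Cauchy–Schwarz, also $\mathbb E[e^{\delta'};|\delta'|>1/\rho]=e^{-\Omega(\rho^2)}$. The factor $2^v\le2^\rho$ does not affect these bounds.

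The remaining configurations in $\mathcal G^c$ have $|\delta|\le1/\rho$ and $U\le U_0-2$. They contribute at most $e^{1-2\Gamma}$. This proves (10).

Each pattern $y$ has $\nu$-probability $2^{-v}$, which is much larger than the errors in (10). Consequently $\pi(\mathcal G)=1-e^{-\Omega(\rho^2)}$, and each of the $2|S|$ optimal patterns has $\pi$-probability $(1+O(1/\rho))/(2|S|)$. Define

$$|\mu\rangle=\sum_\sigma y_0(\sigma)y_1(\sigma)\sqrt{\pi(\sigma)}\,|\sigma\rangle .$$

This state has the same outcome distribution as $\tau$. The first bit is balanced on $S$ up to $O(2^{-\ell})$, so $F(\mu,\tau)=O(\rho^{-2})$.

#### 4. Converting the copies

Apply the following procedure to $|S\rangle$ or $\mathsf Z_1|S\rangle$.

1. Append $y_0$ in the state $|+\rangle$. Reversibly replace the element of $S$ by its logical spin pattern $y$.
2. Prepare each block's coherent thermal state. Measure its majority, and flip all its spins if the result is negative. Both outcomes leave the same state.
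3. Flip block $a$ controlled on $y_a=-1$. Then erase $y_a$ by computing the block's majority.
4. Rotate and measure a flag qubit, keeping $\sigma$ with amplitude $\mathbf 1[|\delta|\le1/\rho]\,e^{(\delta-1/\rho)/2}$.
5. Append the remaining spins coherently, with their conditional Gibbs law. They are independent short paths or free spins.

After step 3, a configuration with optimal $y(\sigma)$ has squared amplitude $2^{v-1}\nu(\sigma)/|S|$. So for either input, step 4 succeeds with probability

$$p_{\rm f}=\frac{2^{v-1}e^{-1/\rho}}{|S|}\,\mathbb E_\nu[e^\delta;\mathcal G]=1-O(1/\rho).$$

The output is the normalized restriction to $\mathcal G$ of $\tau$ or $\mu$, respectively. It is therefore within $e^{-\Omega(\rho^2)}$ of that state. Together with the honest trapdoors, this gives the preparation circuits promised in Theorem 1.

The same procedure measures the partition function. By (10),

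$$Z=Z_0\,e^{\Gamma U_0+1/\rho}\,2^{1-v}\,|S|\,p_{\rm f}\,\big(1+e^{-\Omega(\rho^2)}\big). \tag{11}$$

Here $Z_0$ is the product of the blocks' partition functions and an explicit factor for the remaining spins. The Jerrum–Sinclair algorithm [18] approximates any ferromagnetic Ising partition function to relative error $\epsilon$ in time polynomial in its size and $1/\epsilon$.

#### 5. The reduction

Suppose a polynomial-time verifier exists. Given $K$ and copies of $\tau_K$ or $\mathsf Z_1\tau_K$, build the spin system and convert the copies. Estimate $p_{\rm f}$ from the observed success rate, and obtain $Z$ from (11) to the precision the verifier requires. Measure some converted copies to provide Gibbs samples, and run the verifier on the rest.

The two acceptance probabilities differ by at least $1/3-o(1)$. The whole circuit has size at most $n^a$, with $a$ independent of $q$. Choose a polynomially bounded admissible $q\ge n^{40a}$ and apply Theorem 2. The resulting SIS algorithm draws its block at the outset, which costs only a factor $3/4$ in success probability. This contradicts the SIS assumption. ∎

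### D. Proof of Theorem 3

For an honest key, let $\mathcal Y\subset\{0,1\}^\ell$ be the set of strings $u=(m,A_m^\top s+e)$ occurring in the states $|m\rangle|\chi_m\rangle$. The trapdoors decide membership in $\mathcal Y$.

Let $\mathrm{PRG}$ be the assumed generator. The usual tree construction turns it into a puncturable pseudorandom function $f:\{0,1\}^\ell\to\{0,1\}^\lambda$ [15]. This means that for any point $j$ there is a key that evaluates $f$ everywhere else, while $f(j)$ remains indistinguishable from uniform. Define

$$S=\{(u,f(u)):u\in\mathcal Y\}.$$

The input consists of obfuscations of two programs. The sampler maps $(m,s,e)$ to $(u,f(u))$, and it is a bijection onto $S$ by (3). The membership program accepts $(u,\zeta)$ if $\zeta=f(u)$ and $u\in\mathcal Y$. All programs below are padded to a common size.

I claim that the test $u\in\mathcal Y$ can be dropped undetectably, even for an observer who holds the trapdoors. Order the strings $u$, and let program $j$ accept if $\zeta=f(u)$ and either $u\in\mathcal Y$ or $u<j$. If $j\in\mathcal Y$, programs $j$ and $j+1$ are equivalent. Otherwise pass between them in four steps.

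1. Puncture $f$ at $j$ in both programs. At $u=j$, let the membership program accept if $\mathrm{PRG}(\zeta)=\gamma$, for a uniform $\gamma\in\{0,1\}^{2\lambda}$. The sampler never evaluates $f(j)$, and $\gamma$ has no preimage except with probability $2^{-\lambda}$. Outside that event, neither program's function changes.
2. Replace $\gamma$ by $\mathrm{PRG}(\zeta^*)$ with $\zeta^*$ uniform, using security of the generator.
3. Replace $\zeta^*$ by $f(j)$, using security of the punctured key.
4. By injectivity of $\mathrm{PRG}$, the membership program is now equivalent to program $j+1$. Switch to that program and restore the unpunctured sampler.

The total advantage is at most $2^\ell\,\mathrm{poly}(\ell)\,(2^{-\lambda^c}+2^{-\lambda})$. This is negligible when $\lambda$ is a sufficiently large polynomial in $\ell$. The last program is equivalent to the bare test $\zeta=f(u)$, which proves the claim.

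Copies of $|S\rangle$ can be made from the obfuscated sampler and the trapdoors, which erase $(m,s,e)$. So an algorithm that distinguishes $|S\rangle$ from $\mathsf Z_1|S\rangle$ keeps its advantage when it is given the bare test.

Both programs can now be generated from $K$ and $f$ alone. Given $K$ and copies of $\tau_K$ or $\mathsf Z_1\tau_K$, choose $f$, undo the Fourier transform and append $f(u)$. This produces $|S\rangle$ or $\mathsf Z_1|S\rangle$. As in Section III C, Theorem 2 with a sufficiently large polynomial $q$ contradicts the SIS assumption. ∎

## IV. Conclusion

A complete and efficiently computable description of a pure state does not make the state efficiently verifiable, unless lattice problems are easy for quantum computers. The obstruction appears in the class that Bennink singled out. On bounded-degree graphs it begins exactly at the uniqueness threshold, and it survives joint measurements and knowledge of the partition function.

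Some hardness assumption is unavoidable. If $\mathsf{NP}\subseteq\mathsf{BQP}$, approximate counting supplies the marginals needed to prepare, and hence verify, every state with computable amplitudes. Related NP-aided learning algorithms are given in [19].

The hard couplings here are designed, and I make no claim about independent random couplings or about the critical temperature itself. It also remains open whether verification stays hard when the verifier sees the processor's circuit, and whether Theorem 3 holds without obfuscation.

## Appendix A: The Ferromagnetic Blocks

This appendix proves Lemma 2.

**Bounded degree.** Lemma 9 of [14], with Definitions 6 and 7 there, gives the following for an antiferromagnetic two-spin system in the non-uniqueness region of the $\Delta$-regular tree. One can draw in time $\mathrm{poly}(t,1/\epsilon)$ a bipartite graph of maximum degree $\Delta$, with $t$ terminals of degree at most $\Delta-1$ on each side. With probability at least $3/4$, its configurations split into two phases, each of probability at least $(1-\epsilon)/2$. In phase $\pm$, the terminals on one side have a law within a pointwise factor $1\pm\epsilon$ of independent bits with mean $q^\pm$. The constants $q^-<q^+$ are marginals of the infinite tree.

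For the zero-field Ising model, non-uniqueness means $(\Delta-1)\tanh\beta>1$, and spin-flip symmetry gives $q^\pm=(1\pm b)/2$. Flipping all spins on the other side turns the graph into a ferromagnet. Taking $\epsilon=1/4$ gives $\mathcal P\le(5/4)^2\mathcal Q\le2\mathcal Q$.

**Square lattice.** Space the terminals $L=t^2$ apart, with a margin $L$ from the boundary. Use the random-cluster representation [20], in which spins are obtained by giving each open cluster an independent uniform sign.

For $\sinh2\beta>1$ the dual model is subcritical. Under any boundary condition, the center of a box of radius $s$ is then joined to its boundary by a dual-open path with probability $e^{-\Omega(s)}$ [21].

Let $E_i$ be the event that terminal $i$ is connected to distance $L/4$. Condition on all edges outside its box of radius $L/2$. Except with probability $e^{-\Omega(L)}$, an open circuit surrounds the terminal between radii $L/4$ and $L/3$. The monotone coupling with the wired boundary condition agrees inside such a circuit. Hence the conditioning changes the probability of $E_i$ by only $e^{-\Omega(L)}$.

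A finite cluster reaching distance $L/4$ requires a long dual circuit. So the probability of $E_i$ is within $e^{-\Omega(L)}$ of the infinite-volume percolation probability, which is the spontaneous magnetization $b=(1-\sinh^{-4}2\beta)^{1/8}$. Thus the events $E_i$ are jointly within distance $te^{-\Omega(L)}$ of independent events of probability $b$.

Except with probability $te^{-\Omega(L)}$, every terminal is also surrounded by an open circuit between radii $L/8$ and $L/4$, and the circuits of neighboring terminals are joined by open paths. Indeed, a failure requires a dual path of length $\Omega(L)$ at distance $\Omega(L)$ from the boundary. In that case all terminals for which $E_i$ holds lie in one cluster and share a sign $Y$. The others lie in distinct clusters and receive independent signs. Therefore $\mathcal P$ is within total variation distance $te^{-\Omega(L)}\le e^{-t}$ of $\mathcal Q$.

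**Preparation.** For the random-cluster model of any Ising ferromagnet, lazy single-edge dynamics has a spectral gap that is inverse polynomial in the size of the graph, uniformly in the edge parameter [22]. Given a sequence of reversible chains with such gaps and constant overlap between successive stationary distributions, the coherent state of the first can be converted into that of the last. The time is polynomial in the size, the length of the sequence and $\log(1/\epsilon)$ [23, Corollaries 1 and 2].

Start with an edge parameter so small that the coherent state is within $\epsilon$ of the empty configuration. Raise its log-odds in steps of one over the number of edges, so that successive distributions differ pointwise by at most a factor $e$. This prepares the coherent random-cluster state at inverse temperature $\beta$.

Now append the spins, in uniform superposition over cluster signs. Given the spins, the edges are independent with known probabilities. They can therefore be erased by controlled single-qubit rotations, which leaves the coherent thermal state. ∎

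## Appendix B: The Easy Cases

Suppose the probability of each spin, conditional on the preceding ones, can be computed efficiently to inverse-polynomial accuracy. Successive controlled rotations then prepare $\tau$ to any inverse-polynomial error [24]. Running this circuit backward on $\mu$ and counting the all-zero outcomes estimates $F(\mu,\tau)$.

If $|J_{ij}|\le1$ and $(\Delta-1)\tanh\beta<1$, the tree of self-avoiding walks supplies these probabilities [25]. Each edge contracts changes in the log-odds by at least a factor $\tanh\beta$, whatever the sign of its coupling. The tree can therefore be truncated at logarithmic depth.

If the graph is planar, order the spins in each component so that every initial segment is connected. Absorb the fixed spin values into the signs of the couplings, and contract the fixed spins to one vertex. The graph stays planar and has no field. Each conditional probability is then a ratio of planar zero-field partition functions, which Pfaffians compute in polynomial time [26]. ∎
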